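# Minimax and Adaptive Variance Function Estimation in Gaussian Regression with a Spatially Inhomogeneous Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the variance function $V$ in the model

$$y_i=f_i+V(t_i)^{1/2}z_i,$$

where the $z_i$ are independent $N(0,1)$ and the $t_i$ form a regular grid of $n$ points in $[0,1]^d$. The variance belongs to a Hölder ball of order $\beta$ and known radius. The finest non-decimated wavelet coefficients of the mean are polynomially small in $\ell_p$ average, as they are for Besov balls and for signals with many jumps.

We find the minimax rate, including its logarithmic factor, for every $0\le p<\infty$ and every $L_r$ loss with $1<r<\infty$. An estimator that caps large wavelet coefficients attains this rate without knowing the class of the mean.

If $\beta$ is also unknown, within a bounded range, adaptation in $L_2$ is free for $p\ge4$ and has a polynomial cost for $p<4$. We find the best exponent among estimators that keep the known-mean rate wherever it is attainable. For Besov means with $1\le p\le2$ and smoothness $s<d/(2p)$, this exponent is $\min\{2\beta/(2\beta+d),\,1-\sqrt{1-2sp/d}\}$.

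**Key Words and Phrases:** Adaptation; Besov Space; Heteroscedasticity; Minimax Rate; Running MAD; Variance Estimation.

## 1 Introduction

Let $n=N^d$, and consider observations

$$y_i=f_i+V(t_i)^{1/2}z_i,\qquad t_i=i/N,\quad i\in\{0,\dots,N-1\}^d, \tag{1}$$

with independent standard Gaussian $z_i$. Both $f$ and $V$ are unknown. We measure an estimate of $V$ by the risk $E\|\hat V-V\|_r^2$, where $\|\cdot\|_r$ is the norm of $L_r([0,1]^d)$.

Gao (1997) needed such an estimate to set the thresholds of wavelet shrinkage (Donoho and Johnstone, 1994). Earlier work, such as Müller and Stadtmüller (1987) and Hall and Carroll (1989), assumed a uniformly smooth mean. Gao pointed out that wavelet shrinkage is meant for Besov functions, whose detail coefficients are sparse but need not be uniformly small. Gao proposed a running median absolute deviation (MAD) of those coefficients, with an empirically chosen span. This leaves two questions. How well can $V$ be estimated when the mean is only sparse? Can the tuning be left to the data?

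The later minimax theory concerns Hölder means. For a mean of order $s$ and $r=2$, the rate is $n^{-2\beta/(2\beta+d)}+n^{-4s/d}$ (Wang et al., 2008; Cai et al., 2009). For $d=1$, Cai and Wang (2008) attained it adaptively, up to a logarithm, by wavelet thresholding of squared differences. They obtained bounds of the same form for classes that permit jumps. Random designs are treated by Shen et al. (2020) and Aronow and Lopatto (2026). For a constant variance and a mean with few nonzero entries, the optimal rate is due to Comminges et al. (2021).

We answer both questions. Suppose that the $p$th absolute powers of the detail coefficients of $f$ have average at most of order $n^{-\gamma}$. For a Besov ball, $\gamma=sp/d$. The minimax risk for $r=2$ is the known-mean rate $n^{-2\beta/(2\beta+d)}$ plus the following term.

| Range of $p$ | Effect of the mean |
|---|---|
| $0\le p\le2$ | $\{n^{-\gamma}(\log n)^{p/2-1}\}^{(2\beta+d)/(\beta+d)}$ |
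| $2\le p\le4$ | $n^{-2\gamma(2\beta+d)/(p\beta+2d)}$ |
| $4\le p<\infty$ | $n^{-4\gamma/p}$ |

The last row agrees with the Hölder theory. In the other two, the mean can concentrate its roughness and imitate a narrow bump in $V$. Its effect then depends on $\beta$, and this obstructs adaptation.

Several ingredients have precedents. Cai and Jin (2010) and Comminges et al. (2021) estimate a constant noise level from the characteristic function at frequencies of order $\sqrt{\log n}$. Their lower bounds match characteristic functions on an interval. Our Lemma 3 is a version of that device in which the two priors may have very different sizes. Zhao and Wan (2024) project a regression estimate onto a Lipschitz class to remove clustered outliers, and our capping step has a similar purpose. Liu and Gao (2019) showed that a density at a point cannot be estimated adaptively in both smoothness and contamination level. Our selection rules follow Lepski (1991).

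Section 2 gives the estimator and the minimax rate, and shows that the running MAD falls short of it. Section 3 treats unknown $\beta$. Section 4 discusses the results, and Section 5 contains the proofs.

## 2 Variance Estimates with Known Smoothness

### 2.1 Function Classes

Put $k=\lceil\beta\rceil-1$. The ball $\mathcal H(\beta,L)$ consists of the functions $V:[0,1]^d\to[0,1]$ whose partial derivatives of orders $1,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ satisfy

$$|\partial V(t)-\partial V(t')|\le L|t-t'|_\infty^{\beta-k}.$$

The variance may vanish. Note that $\mathcal H(\beta,L)\subset\mathcal H(\beta',dL)$ for $\beta'\le\beta$.

Fix a filter $(g_l)$, $l\in\{0,\dots,\ell\}^d$, with $\sum g_l^2=1$. Whenever all the indices $i+l$ lie on the grid, define the non-decimated detail coefficients

$$w_i=\sum_lg_ly_{i+l},\qquad \theta_i=\sum_lg_lf_{i+l}.$$

Then $w_i\sim N(\theta_i,TV(t_i))$, where $TV(t)=\sum_lg_l^2V(t+l/N)$.

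Let $0\le p<\infty$ and $\gamma>0$, with the convention $0^0=0$. A class of means $\mathcal F=\mathcal F_n$ has *type* $(p,\gamma)$ if, for some constants $A_1,A_2>0$ and all large $n$,

$$\Big\{f:\frac1n\sum|f_i|^p\le A_1n^{-\gamma}\Big\}\subset\mathcal F_n\subset\Big\{f:\frac1n\sum|\theta_i|^p\le A_2n^{-\gamma}\Big\}. \tag{2}$$

Upper bounds use only the second inclusion, and lower bounds use only the first.

**Example 1.** Let the $f_i$ be the averages over the grid cells of a function in a ball of $B^s_{p,u}([0,1]^d)$, with $s>0$ and $1\le p<\infty$. Let $g$ be a wavelet filter along one axis with more than $s$ vanishing moments. The type is $(p,sp/d)$.

Indeed, $g$ factors through a difference of order greater than $s$, so Jensen's inequality gives the second inclusion. For the first, let $\phi$ be a smooth bump of integral one supported in the unit cell. The function $\sum f_i\phi(Nt-i)$ has Besov norm at most $CN^s(n^{-1}\sum|f_i|^p)^{1/p}$.

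In the same way, a ball of bounded variation has type $(1,1/d)$. A Besov ball of radius $n^\tau$, with $\tau<s/d$, has $\gamma=p(s/d-\tau)$.

**Example 2.** For $d=1$ and the Haar filter, the step functions with at most $n^{1-\gamma}$ jumps of arbitrary size have type $(0,\gamma)$, for $0<\gamma<1$.

We write

$$R_r(\hat V;\beta,\mathcal F)=\sup_{V\in\mathcal H(\beta,L),\ f\in\mathcal F}E\|\hat V-V\|_r^2 .$$

### 2.2 The Capping Procedure

Fix $\bar\beta\ge\beta$ and an integer $m\ge\bar\beta$. Below, "polynomial" means a polynomial of total degree less than $m$.

Let $\{\psi_{jk}\}$ be a sufficiently regular orthonormal wavelet basis of the cube, obtained by the tensor construction from Cohen et al. (1993). We count the scaling functions as the coarsest level. There is a constant $K$ such that

$$|\langle V,\psi_{jk}\rangle|\le K2^{-j(\beta+d/2)}\qquad\text{for all }V\in\mathcal H(\beta,dL),\ 0<\beta\le\bar\beta. \tag{3}$$

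Choose a level $J$ and set

$$h=2^{-J},\qquad \delta_J=(nh^d)^{-1/2}.$$

Call $J$ *admissible* if $2^{J(2\bar\beta+d)}\ge n$ and $Nh\ge4(m+\ell+1)$. For a dyadic cube $Q$ of side $h$, let $I_Q$ be the set of $i$ such that all $t_{i+l}$ lie in $Q$.

The procedure is based on the identity

$$E\cos(\sqrt{2a}\,w_i)=e^{-aTV(t_i)}\cos(\sqrt{2a}\,\theta_i). \tag{4}$$

Its inputs are $\beta$, an admissible $J$, a number $a\ge1$ and a pilot function $V^\circ$. It has four steps.

[1] On each $Q$, fit a polynomial $\hat G$ to $\cos(\sqrt{2a}\,w_i)$, $i\in I_Q$, by least squares.

[2] Let $\tilde W(t)$ be the point of $[V^\circ(t)-C_0/a,\ V^\circ(t)+C_0/a]$ nearest to $-a^{-1}\log\hat G(t)$. The latter is read as $+\infty$ if $\hat G(t)\le0$. The constant $C_0$ is fixed in the proof of Lemma 1.

[3] On each $Q$, project $\tilde W$ onto the polynomials in $L_2(Q)$ and apply $T^{-1}$. Call the result $\tilde V$. The inverse exists on polynomials because $I-T$ lowers the degree.

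[4] For $j<J$, replace $\langle\tilde V,\psi_{jk}\rangle$ by the nearest number that satisfies the bound in (3). Discard the finer levels, invert the transform, and truncate the result to $[0,1]$. This gives $\hat V$.

Step [4] leaves small coefficients alone and reduces large ones. A coefficient that is too large for the Hölder ball may have come from a cluster of large $\theta_i$.

When $\beta$ is known, take the smallest $J$ with $2^{J(2\beta+d)}\ge n$. Compute $\hat V_1$ with $a=1$ and $V^\circ=0$. For integers $2\le a\le\log n$, compute $\hat V_a$ with $V^\circ=\hat V_1$. Report $\hat V_{\hat a}$, where

$$\hat a=\min\{a:\ \|\hat V_a-\hat V_{a'}\|_r\le4e^{C_1a'}\delta_J\ \text{ for all }a'>a\}. \tag{5}$$

The constant $C_1$ is the one in (12) below. It does not depend on $\mathcal F$.

### 2.3 Minimax Risk

Set $q=\max(1,p/2)$ and

$$b_n=n^{-\gamma/q}(\log n)^{-(1-p/2)_+},\qquad
\Phi_\beta(b)=\begin{cases}b^{(\beta+d/r)/(\beta+d/q)},&q<r,\\ b,&q\ge r.\end{cases}$$

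**Theorem 1** *In model (1), let $\beta,L>0$ and $1<r<\infty$, and let $\mathcal F$ have type $(p,\gamma)$. As $n\to\infty$,*

$$\inf_{\hat V}R_r(\hat V;\beta,\mathcal F)\asymp n^{-2\beta/(2\beta+d)}+\Phi_\beta(b_n)^2 .$$

*The estimator $\hat V_{\hat a}$, which does not depend on $\mathcal F$, $p$ or $\gamma$, attains this rate.*

**Remark 1:** The unknown mean acts like a perturbation of $V$ with $L_q$ norm $b_n$. The quantity $\Phi_\beta(b_n)$ is the order of the largest $L_r$ norm of such a perturbation within the Hölder ball. The formula changes at $p=2$ and at $p=2r$.

### 2.4 The Running MAD

From now on write $x=x(\beta)=2\beta/(2\beta+d)$. For $r=2$ and $p\le2$, the exponent of $1/n$ in Theorem 1 is $\min\{x,\,2\gamma/(2-x)\}$.

**Proposition 1** *Let $d=1$, and let $\mathcal F$ have type $(p,\gamma)$ with $p\le2$ and $\gamma<1/2$. Let $\hat V$ be the squared running MAD of the $w_i$, normalized for the Gaussian law and held constant between grid points. For every sequence of deterministic spans $M\le n/4$, and all large $n$,*

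$$R_2(\hat V;\beta,\mathcal F)\ge c\,n^{-\gamma\max(1,2x)} .$$

For $0<x<1$ we have $\max(1,2x)<2/(2-x)$. Whenever the mean determines the minimax rate, every such span therefore loses a power of $n$.

## 3 Variance Estimates with Unknown Smoothness

In this section $r=2$, and we know only that $0<\beta\le\bar\beta$. Define

$$(\kappa,\bar\gamma)=\begin{cases}(1/2,\ \gamma),&p\le2,\\ (1-p/4,\ \gamma),&2\le p\le4,\\ (0,\ 4\gamma/p),&p\ge4,\end{cases}$$

and

$$x_*=x_*(p,\gamma)=\max\{u\in[0,1]:\ u(1-\kappa u)\le\bar\gamma\}. \tag{6}$$

For $p\le2$ and $\gamma<1/2$, this is $x_*=1-\sqrt{1-2\gamma}$.

The minimax exponent in Theorem 1 is

$$\min\{x,\ \bar\gamma/(1-\kappa x)\}. \tag{7}$$

Thus the known-mean rate $n^{-x}$ is attainable exactly when $x\le x_*$. When $x>x_*$, the exponent (7) equals $x_*$ if $p\ge4$, and strictly exceeds $x_*$ if $p<4$.

For each admissible $J$, define $\beta_J$ by $2^{J(2\beta_J+d)}=n$. Let $\hat V^{(J)}$ be the output of steps [1]–[4] with smoothness $\beta_J$, $a=1$ and $V^\circ=0$. Put $\hat V^*=\hat V^{(\hat J)}$, where

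$$\hat J=\min\{J:\ \|\hat V^{(J)}-\hat V^{(J')}\|_2\le2(C_2+1)\delta_{J'}\ \text{ for all admissible }J'>J\}. \tag{8}$$

The constant $C_2$ is the one in (15). The estimator depends only on $d$, $g$, $L$ and $\bar\beta$.

**Theorem 2** *For every $0<\beta\le\bar\beta$ and every class $\mathcal F$ of type $(p,\gamma)$,*

$$R_2(\hat V^*;\beta,\mathcal F)=O\big(n^{-\min(x,x_*)}\big).$$

*In particular, $\hat V^*$ attains the known-mean rate on every such class on which that rate is attainable. It is minimax in rate whenever $p\ge4$.*

For $p<4$, this bound stops improving once $x$ passes $x_*$, although the minimax rate continues to improve. The next theorem shows that the loss is unavoidable.

**Theorem 3** *Fix $0\le p<4$. For $\gamma$ in an open interval $\Gamma\subset(0,\infty)$, let $\mathcal F_\gamma$ have type $(p,\gamma)$. Suppose that an estimator satisfies*

$$R_2(\hat V;\beta,\mathcal F_\gamma)\le n^{-x(\beta)+o(1)}$$

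*for all $\beta\le\bar\beta$ and $\gamma\in\Gamma$ with $x(\beta)<x_*(p,\gamma)$. Then for every $\gamma\in\Gamma$ with $x_*(p,\gamma)<x(\bar\beta)$, its risk at the constant variance $V\equiv1/2$ satisfies*

$$\sup_{f\in\mathcal F_\gamma}E\|\hat V-V\|_2^2\ge n^{-x_*(p,\gamma)-o(1)} .$$

*If $\Gamma$ contains such a $\gamma$, no estimator is minimax in rate for all $\beta\le\bar\beta$ and $\gamma\in\Gamma$. For $2\le p<4$, the hypothesis is needed only at $f=0$.*

**Remark 2:** Adapting to jumps in $V$ costs still more. Let $p<4$ and $x_*<1$, and let $Q=(0,h)^d$ with $h^d=cn^{-\gamma}$ and $c$ small. The data have the same law in the following two cases:

- $V=(1+1_Q)/2$ and $f=0$;
- $V\equiv1/2$, the $f_i$ are independent $N(0,1/2)$ on $Q$, and $f=0$ elsewhere.

By Markov's inequality, the second mean lies in $\mathcal F$ with probability at least $3/4$. An estimator with risk $o(n^{-\gamma})$ in the first case therefore has maximal risk at least $c'n^{-\gamma}$ over $\mathcal F$. Here $\gamma<x_*$.

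**Example 3.** Take $d=1$, a Lipschitz variance, and a step-function mean with $n^{2/3}$ jumps.

- The known-mean rate is $n^{-2/3}$.
- The minimax rate is $n^{-1/2}(\log n)^{-3/2}$.
- The running MAD of Proposition 1 does no better than $n^{-4/9}$.
- The optimal adaptive exponent, in the sense of Theorems 2 and 3, is $1-1/\sqrt3\approx0.423$.

## 4 Conclusions and Discussions

Sparsity of the detail coefficients can replace uniform smoothness of the mean, as Gao proposed, and Theorem 1 gives the exact cost in rate. A local robust scale estimate such as the running MAD does not attain that rate, because large coefficients can cluster. Capping removes the excess error by using the smoothness of $V$ at every scale. When that smoothness is unknown, a cluster cannot always be distinguished from a real feature of $V$, and the exponent (6) results.

The results assume Gaussian noise, a regular grid, and known bounds on $V$ and its Hölder radius. For a fixed Besov ball and $L_2$ loss, the mean matters only if $s\min(p,2)<d/2$. This includes bounded variation in dimension three. Smoother means matter when the radius of the ball grows with $n$.

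Theorem 3 determines an exponent and leaves subpolynomial factors open. It does not describe the compromises available to an estimator that gives up the known-mean rate on some class where it is attainable.

## 5 Technical Details

In the upper bounds, $C$ and $c$ depend only on $d,g,L,\bar\beta,r$ and the fixed choices of Section 2.2. Constants written $C_{\mathcal F}$ may also depend on $\mathcal F$ and on the true $\beta$. Throughout, $n$ is large.

### 5.1 Three Lemmas

The rescaled monomials have uniformly nonsingular Gram matrices on the grids $I_Q$. Hence the least squares fit on $Q$ reproduces polynomials, and its value at any $t\in Q$ is a weighted sum with weights bounded by $C/|I_Q|$. Also $|I_Q|\asymp nh^d$.

Let $\xi_i=\cos(\sqrt{2a}\,w_i)-E\cos(\sqrt{2a}\,w_i)$. Define step functions $\zeta$ and $B$ by their values on each $Q$:

$$\zeta_Q=\delta_J^{-1}\sup_Q|\text{fit to }(\xi_i)|,\qquad B_Q=\frac1{|I_Q|}\sum_{i\in I_Q}\min(\theta_i^2,1/a).$$

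For $p\le2$ we have $\min(\theta^2,1/a)\le|\theta|^pa^{p/2-1}$. For $p\ge2$ we have $\min(\theta^2,1/a)^q\le|\theta|^p$. By Jensen's inequality and (2),

$$\|B\|_q\le C_{\mathcal F}\,b(a),\qquad b(a)=n^{-\gamma/q}a^{-(1-p/2)_+}. \tag{9}$$

The fit to $(\xi_i)$ is determined by a fixed number of averages of bounded centered variables. Each average splits into $(\ell+1)^d$ sums of independent terms. Hoeffding's inequality gives $P(\zeta_Q>u)\le Ce^{-cu^2}$, uniformly in $f$, $V$, $J$ and $a$.

For fixed $J$ and $a$, the $\zeta_Q$ are independent, and there are at least $n^{d/(2\bar\beta+d)}$ of them. Apply the Marcinkiewicz–Zygmund inequality, with a large fixed moment, to the centered average of the $\zeta_Q^r$. A union bound then gives an event $\mathcal A$ of probability $1-O(n^{-2})$ on which

$$\|\zeta\|_r\le C,\qquad\|\zeta\|_\infty\le\log n \tag{10}$$

for all admissible $J$ and all integers $1\le a\le\log n$. Our estimates take values in $[0,1]$, so the complement of $\mathcal A$ contributes $O(n^{-2})$ to every risk.

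The first two lemmas are deterministic. In particular, $V^\circ$ may depend on the data.

**Lemma 1** *Let $0<\beta\le\bar\beta$ and $V\in\mathcal H(\beta,dL)$. Suppose that $h^\beta\le\delta_J$ and $a\max\{h,h^\beta,\|V^\circ-V\|_\infty\}\le1$. Then, pointwise,*

$$|\tilde V-V|\le e^{Ca}\delta_J(1+\zeta)+CB .$$

*Proof.* Fix $Q$. Let $P$ be the Taylor polynomial of $V$, of degree $\lceil\beta\rceil-1$, at a point of $Q$, and put $W=TP$. The coefficients of $P$ and $W$ are bounded by $C$. On $Q$,

$$|V-P|\le Ch^\beta,\qquad|W-P|\le Ch,\qquad \sup_QW-\inf_QW\le Ch .$$

Moreover $|TV(t_i)-W(t_i)|\le Ch^\beta$ for $i\in I_Q$. For a large enough $C_0$, the interval in step [2] therefore contains $W(t)$.

Put $G=e^{-aW}$. On $Q$ we have $G\ge e^{-Ca}$, and $G$ is within $e^{Ca}h^m$ of a polynomial. Also $e^{-aTV(t_i)}\le CG(t)$ for all $t\in Q$ and $i\in I_Q$. By (4),

$$\cos(\sqrt{2a}\,w_i)=G(t_i)+O(e^{Ca}h^\beta)-e^{-aTV(t_i)}\{1-\cos(\sqrt{2a}\,\theta_i)\}+\xi_i .$$

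The expression in braces is at most $2a\min(\theta_i^2,1/a)$. Fitting and then dividing by $G$ gives

$$|\hat G/G-1|\le e^{Ca}\delta_J(1+\zeta_Q)+CaB_Q\quad\text{on }Q.$$

If $|\hat G/G-1|\le1/2$, then $|\tilde W-W|\le a^{-1}|\log(\hat G/G)|$. Otherwise we use $|\tilde W-W|\le2C_0/a$. In both cases,

$$|\tilde W-W|\le Ca^{-1}|\hat G/G-1|.$$

Step [3] is linear and maps $W$ to $P$. It is uniformly bounded in the supremum norm on $Q$, because $T^{-1}=\sum_{j<m}(I-T)^j$ on polynomials and the shifts in $T$ are at most $h$. The lemma follows. ∎

**Lemma 2** *Let $0<\beta\le\bar\beta$ and $V\in\mathcal H(\beta,dL)$. Suppose that $|\tilde V-V|\le E_1+E_2$, where $E_1,E_2\ge0$ and $\|E_2\|_q\le b$. Then step [4] gives*

$$\|\hat V-V\|_r\le C(h^\beta+\|E_1\|_r)+C_q\min(1+1/\beta,\ J)\,\Phi_\beta(b),$$

$$\|\hat V-V\|_\infty\le CJ\big(h^\beta+\|E_1\|_\infty+b^{\beta/(\beta+d/q)}\big).$$

*Proof.* We use three standard facts (Meyer, 1992; Cohen et al., 1993).

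- The expansion of $V$ over the levels $j<J$ is uniformly within $Ch^\beta$ of $V$.
- For $1\le u\le\infty$, the projection onto one level is uniformly bounded in $L_u$, and $\|\sum_kc_k\psi_{jk}\|_u\asymp2^{jd(1/2-1/u)}\|c\|_{\ell_u}$.
- For $1<r<\infty$ the basis is unconditional. That is, $|c_{jk}|\le|\langle e,\psi_{jk}\rangle|$ for all $j,k$ implies $\|\sum c_{jk}\psi_{jk}\|_r\le C\|e\|_r$.

The final truncation to $[0,1]$ only reduces the error, so we ignore it. Write $\tilde V-V=e_1+e_2$ with $|e_1|\le E_1$ and $|e_2|\le E_2$.

By (3), capping cannot increase the error of a coefficient. It also makes that error at most $2K2^{-j(\beta+d/2)}$. The error can therefore be written as $c'_{jk}+c''_{jk}$, where

$$|c'_{jk}|\le|\langle e_1,\psi_{jk}\rangle|,\qquad|c''_{jk}|\le\min\{|\langle e_2,\psi_{jk}\rangle|,\ 2K2^{-j(\beta+d/2)}\}.$$

The series with coefficients $c'$ has $L_r$ norm at most $C\|E_1\|_r$ and supremum norm at most $CJ\|E_1\|_\infty$. If $q\ge r$, the series with coefficients $c''$ has $L_r$ norm at most $Cb$.

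For the remaining cases, put $S_j=\sum_kc''_{jk}\psi_{jk}$. Then $\|S_j\|_q\le Cb$ and $\|S_j\|_\infty\le C2^{-j\beta}$. For $q<u\le\infty$, comparison of sequence norms and interpolation give

$$\|S_j\|_u\le C\min\big\{2^{jd(1/q-1/u)}b,\ \ 2^{-j\beta(1-q/u)}b^{q/u}\big\}. \tag{11}$$

The first expression increases geometrically in $j$, and the second decreases geometrically. They meet where $2^{-j(\beta+d/q)}=b$, with common value $b^{(\beta+d/u)/(\beta+d/q)}$. Summing (11) over $j<J$, for $u=r$ and for $u=\infty$, completes the proof. ∎

The third lemma supplies the priors for $p<2$.

**Lemma 3** *Let $0\le p\le2$, $0\le v\le1/2$, $\Omega\ge1$ and $0<\lambda\le1$. There are probability laws $\pi_0,\pi_1$ such that*

$$\int|u|^p\,d\pi_0\le C\lambda^{p-2}\Omega^{2-p}v,\qquad\int|u|^p\,d\pi_1\le C\lambda^2\Omega^{2-p}v,$$

$$\mathrm{TV}\big(\pi_0*N(0,\tfrac12),\ \pi_1*N(0,\tfrac12+v)\big)\le Ce^{-\Omega^2/6}.$$

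*Here $C$ is an absolute constant.*

*Proof.* Let $\chi$ be smooth, even, supported in $[-2,2]$, and equal to one on $[-1,1]$. Each derivative of

$$D(\omega)=\chi(\omega)\lambda^{-4}\{1-\cos\lambda\omega-\lambda^2\omega^2/2\}$$

is bounded uniformly in $\lambda$. Hence $D(\omega)=\int\cos(\omega u)k(u)\,du$ for a real even function $k$ with $|k(u)|\le C(1+|u|)^{-4}$ and $\int k=D(0)=0$.

Let $\mu_1$ have density $\lambda^2k_-$. Let $\mu_0$ have density $\lambda^2k_+$, together with atoms of mass $1/(2\lambda^2)$ at $\pm\lambda$. Then

$$\int(1-\cos\omega u)\,d(\mu_0-\mu_1)(u)=\frac{1-\cos\lambda\omega}{\lambda^2}-\lambda^2D(\omega)=\frac{\omega^2}2,\qquad|\omega|\le1 .$$

Let $X_j$ be compound Poisson with jump intensity $v\Omega^2\mu_j$, and let $\pi_j$ be the law of $X_j/\Omega$. The characteristic functions satisfy

$$\hat\pi_0(\omega)=\hat\pi_1(\omega)e^{-v\omega^2/2},\qquad|\omega|\le\Omega.$$

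Given the sizes of the jumps $U_k$, their signs are independent and symmetric. For $0<p\le2$ it follows that

$$E|X_j|^p\le E\Big(\sum U_k^2\Big)^{p/2}\le E\sum|U_k|^p=v\Omega^2\int|u|^p\,d\mu_j .$$

For $p=0$ the same final bound holds, since $X_j\ne0$ requires a jump. This proves the moment bounds. The case $p=2$ shows that both laws have bounded variance.

The two convolutions have equal characteristic functions on $[-\Omega,\Omega]$. By Fourier inversion, their densities differ by at most $Ce^{-\Omega^2/4}$. By Chebyshev's inequality, their total variation distance is at most $C(Ae^{-\Omega^2/4}+A^{-2})$ for every $A>0$. Take $A=e^{\Omega^2/12}$. ∎

### 5.2 Proof of Theorem 1

*Upper bound.* We have $h^\beta\le\delta_J\asymp n^{-x/2}$. Work on $\mathcal A$. Lemma 1 applies to $a=1$ and $V^\circ=0$. By (9), (10) and the second bound of Lemma 2, $\|\hat V_1-V\|_\infty$ is at most a negative power of $n$. Hence Lemma 1 applies with $V^\circ=\hat V_1$ for all $a\le\log n$.

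The first bound of Lemma 2 now gives

$$\|\hat V_a-V\|_r\le s_a+u_a,\qquad s_a=e^{C_1a}\delta_J,\quad u_a=C_{\mathcal F}\Phi_\beta(b(a)), \tag{12}$$

where $C_1\ge1$ does not depend on $\mathcal F$. The sequence $u_a$ is nonincreasing.

Let $a_0$ be the smallest index with $u_a\le s_a$. It exists because $s_{\lfloor\log n\rfloor}\to\infty$. For $a\ge a_0$ the error is at most $2s_a$. Thus $\hat a\le a_0$ by (5), and

$$\|\hat V_{\hat a}-V\|_r\le6s_{a_0}.$$

For $a\ge a_0$ we have $s_{a_0}\le s_a$. For $a<a_0$ we have $s_{a_0}\le e^{C_1}u_{a_0-1}\le e^{C_1}u_a$. Consequently

$$\|\hat V_{\hat a}-V\|_r\le C\min_a(s_a+u_a).$$

If $\Phi_\beta(n^{-\gamma/q})\le n^{-x/2}$, take $a=1$. Otherwise the ratio of these two quantities is a positive power of $n$, and we take $a=\lceil\eta\log n\rceil$ with $\eta>0$ small. Then $s_a=o(\Phi_\beta(b_n))$ and $u_a=O(\Phi_\beta(b_n))$. This proves the upper bound.

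*Lower bound, first term.* Fix a nonzero smooth $\phi$ with $0\le\phi\le1$, supported in $(0,1)^d$. Take $f=0$. To the constant $1/2$, add or omit disjoint translates of $ch^\beta\phi(t/h)$, where $h\asymp n^{-1/(2\beta+d)}$.

For small $c$ these functions lie in $\mathcal H(\beta,L)$. Changing one bump costs at most $Cc^2nh^{2\beta+d}\le C'c^2$ in Kullback–Leibler divergence. Assouad's lemma (Tsybakov, 2009, Chapter 2) bounds the expected $L_1$ error below by a multiple of $h^\beta$. This gives the term $n^{-x}$.

*Lower bound, second term.* Let $V_0\equiv1/2$. Given $V_1\ge V_0$, put $v_i=V_1(t_i)-1/2$. Under hypothesis $j\in\{0,1\}$, the variance is $V_j$ and the $f_i$ are drawn independently as follows.

- If $p\ge2$, take $f_i\sim N(0,v_i)$ under hypothesis 0, and $f=0$ under hypothesis 1.
- If $p<2$, take $f_i\sim\pi_j$ from Lemma 3, with $v=v_i$ and $\Omega^2=12\log n$.

The two laws of the data are equal in the first case. They are within $C/n$ in total variation in the second.

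Consider

$$V_1(t)=1/2+ch^\beta\phi(t/h),\qquad h\le1. \tag{13}$$

At most $nh^d$ of the $v_i$ are nonzero. Writing $m_j=E_j\{n^{-1}\sum|f_i|^p\}$, we get

$$\begin{aligned}
p\ge2:\quad&m_0\le Cc^qh^{q\beta+d},&&m_1=0,\\
p<2:\quad&m_0\le Cc\lambda^{p-2}(\log n)^{1-p/2}h^{\beta+d},&&m_1\le Cc\lambda^2(\log n)^{1-p/2}h^{\beta+d}.
\end{aligned} \tag{14}$$

If $q<r$, choose $\lambda=1$ and $h^{\beta+d/q}=b_n$. If $q\ge r$, then $p>2$, and we use the constant $V_1=1/2+cb_n$ instead of (13). In either case,

$$\|V_1-V_0\|_r\asymp\Phi_\beta(b_n),\qquad m_0,m_1\le Cc\,n^{-\gamma}.$$

For small $c$, Markov's inequality and (2) show that both priors give $\mathcal F$ probability at least $7/8$.

Any estimator defines a test, by choosing the nearer of $V_0$ and $V_1$. The two error probabilities sum to at least $1-C/n$. Under one of the hypotheses, the event

$$\{f\in\mathcal F,\ \ \|\hat V-V_j\|_r\ge\|V_1-V_0\|_r/2\}$$

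therefore has probability at least $1/4$. This gives the term $\Phi_\beta(b_n)^2$. ∎

### 5.3 Proof of Proposition 1

Put $\varepsilon=n^{-\gamma}$, $h=M/n$ and $h_*=\max\{\varepsilon,\varepsilon^{2/(2\beta+1)}\}$. We use only windows that avoid the boundary.

In the constructions below, the $w_i$ are $\ell$-dependent scale mixtures of centered normals, with variances in $[1/4,2]$. Splitting a window into $\ell+1$ subsequences of independent terms shows that its empirical distribution function has expected uniform error at most $CM^{-1/2}$. The average density in the window is symmetric, bounded above, and bounded below on compact sets. With probability at least $3/4$, the estimate is therefore within $CM^{-1/2}$ of the squared MAD of the average law.

Fix a large constant $M_0$. If $M\le M_0$, the risk at $f=0$ and $V\equiv1/2$ is bounded away from zero. So assume that $M>M_0$.

*Case $h\le h_*$.* Take $V\equiv1/2$ and an interval of length $u=\max(c\varepsilon,2h)$. Inside it, let the $f_i$ be independent, each $N(0,1)$ with probability $\alpha=c\varepsilon/u$ and zero otherwise. Outside it, let $f=0$. For small $c$, we have $f\in\mathcal F$ with probability at least $3/4$.

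Consider a window whose coefficients involve only this interval. Each $w_i$ in it has conditional variance at least $1/2$. With probability at least $\alpha$, that variance is at least $1/2+\max g_l^2$. The squared MAD of the average law thus exceeds $1/2$ by at least $c'\alpha$.

This excess dominates the sampling error. Either $\alpha=1$ and $M>M_0$, or $\alpha\sqrt M\ge c\varepsilon\sqrt n/2\to\infty$. The centers of these windows fill a length of at least $u/3$. The risk is therefore at least a multiple of

$$u\alpha^2\gtrsim\varepsilon^2/h_*=\min(\varepsilon,\varepsilon^{2x}).$$

*Case $h>h_*$.* Take $f=0$ and $V(t)=1/2+ch^\beta\sin(2\pi t/h)$. Every window covers exactly one period, so all windows have the same average law. Each estimate is then within $CM^{-1/2}$ of one common constant, with probability at least $3/4$.

Since $nh^{2\beta+1}\ge n\varepsilon^2\to\infty$, we have $M^{-1/2}=o(h^\beta)$. But $V$ differs from any constant by a multiple of $h^\beta$ on a fixed fraction of each period. The risk is at least a multiple of $h^{2\beta}\ge\varepsilon^{2x}$. ∎

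### 5.4 Proof of Theorem 2

Put $x_J=x(\beta_J)$, so that $\delta_J^2=2^{-2J\beta_J}=n^{-x_J}$. If $x_J\le x$, then $V\in\mathcal H(\beta_J,dL)$. On $\mathcal A$, Lemmas 1 and 2 with $a=1$ give

$$\|\hat V^{(J)}-V\|_2\le C_2\delta_J+C_{\mathcal F}\Lambda_J\,n^{-\bar\gamma/\{2(1-\kappa x_J)\}}, \tag{15}$$

where $\Lambda_J=\min(1+1/\beta_J,J)$ and $C_2$ does not depend on $\mathcal F$ or $\beta$.

Let $x_0=\min(x,x_*)$. Then $0<x_0<1$ and $x_0(1-\kappa x_0)\le\bar\gamma$. Since $\kappa\le1/2$, for $x_J\le x_0$ we have

$$\frac{\bar\gamma}{1-\kappa x_J}-x_J\ \ge\ x_0(1-\kappa x_0)-x_J(1-\kappa x_J)\ \ge\ (1-x_0)(x_0-x_J).$$

The last term of (15) is therefore at most

$$\delta_J\cdot C_{\mathcal F}\Lambda_J\,n^{-(1-x_0)(x_0-x_J)/2}.$$

For $x_J\ge x_0/2$, the factor $\Lambda_J$ is bounded. For $x_J<x_0/2$, it is $O(\log n)$ and is absorbed by the negative power of $n$. Hence there is a constant $A$ such that

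$$\|\hat V^{(J)}-V\|_2\le(C_2+1)\delta_J\qquad\text{whenever }x_J\le x_0-A/\log n. \tag{16}$$

Let $J_0$ be the smallest admissible level that satisfies the condition in (16). All larger admissible levels satisfy it too. As $J$ runs through the admissible levels, $\delta_J^2$ increases by factors of $2^d$ from order $n^{-x(\bar\beta)}$ to order one. Thus $J_0$ exists and $\delta_{J_0}^2\le C_{\mathcal F}n^{-x_0}$.

By (8) and (16), $\hat J\le J_0$, and so $\|\hat V^*-V\|_2\le3(C_2+1)\delta_{J_0}$ on $\mathcal A$. ∎

### 5.5 Proof of Theorem 3

Choose $\beta'\le\bar\beta$ so that $x'=x(\beta')$ is slightly larger than $x_*(p,\gamma)$. Set

$$\gamma_0=x'(1-\kappa x')>\gamma,\qquad\eta=(\gamma_0-\gamma)/5,\qquad\gamma'=\gamma_0+\eta/2 .$$

If $x'$ is close enough to $x_*(p,\gamma)$, then $\gamma'\in\Gamma$. Also $x'<x_*(p,\gamma')$, so the hypothesis applies to the pair $(\beta',\gamma')$.

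Use the two priors of Section 5.2 and the bump (13), with smoothness $\beta'$ and

$$h^{q\beta'+d}=n^{-\gamma_0+\eta},\qquad\lambda=n^{-\eta}.$$

Since $(q\beta'+d)/(2\beta'+d)=1-\kappa x'$,

$$\|V_1-V_0\|_2^2\asymp h^{2\beta'+d}=n^{-(\gamma_0-\eta)/(1-\kappa x')}\ge n^{-x'+\eta}. \tag{17}$$

By (14),

$$m_0\le Cn^{-\gamma_0+3\eta}\log n=o(n^{-\gamma}),\qquad m_1\le Cn^{-\gamma_0-\eta}\log n=o(n^{-\gamma'}).$$

With probability tending to one, $f\in\mathcal F_\gamma$ under hypothesis 0, and $f\in\mathcal F_{\gamma'}$ under hypothesis 1. For $p\ge2$, the mean under hypothesis 1 is exactly zero.

The assumed risk bound and (17) imply that

$$\|\hat V-V_1\|_2<\|V_1-V_0\|_2/2$$

with probability tending to one under hypothesis 1. The two laws of the data are within $C/n$ in total variation, so the same is true under hypothesis 0. Therefore, at $V=V_0$ and for all large $n$,

$$\sup_{f\in\mathcal F_\gamma}E\|\hat V-V_0\|_2^2\ge\big(\tfrac14-o(1)\big)\|V_1-V_0\|_2^2\ge n^{-x'} .$$

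Letting $x'$ decrease to $x_*(p,\gamma)$ proves the lower bound.

Finally, an estimator that is minimax for all $(\beta,\gamma)$ would satisfy the hypothesis, by Theorem 1. The lower bound just proved would then contradict (7) at $\beta=\bar\beta$, where the minimax exponent exceeds $x_*$. ∎
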